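# The Growth Factor of Multigroup Singular Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Multigroup singular vectors are computed greedily: each one minimizes the largest group loss, given its predecessors. We ask how far the first $d$ of them can be from the best sequence of $d$ orthonormal vectors, in the incremental error that the method targets. The worst-case ratio is exactly $2^d-1$. It remains exponential for two groups, where every step is solved optimally and gives both groups the same loss: there it lies between $3^{\lfloor (d-1)/3\rfloor}$ and $O(1.619^d)$. Ordinary PCA is always within a factor $2d$ for two groups, so it can serve both of them exponentially better. We then show that this growth is not the price of equal losses. A modification of the greedy step yields a single basis that equalizes the two losses at every step and is within a factor $O(d^4)$ of the optimum at every rank $d$.

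## 1. Introduction

The singular value decomposition (SVD) can be computed one direction at a time, and nothing is lost by doing so. Taking the best direction, removing it from the data and repeating gives the best subspace of every dimension.

The paper *Consistent Multigroup Low-rank Approximation* (Anonymous; see also Matakos et al., 2025), which we call CMLA, carries this procedure over to data divided into groups. At each step a group's loss is the variance of its own best remaining direction minus the variance of the chosen one. The *multigroup singular vector* minimizes the largest of these losses, and the losses add up to the *incremental error*. For two groups, CMLA proves that each step can be solved exactly and that it treats both groups equally. Its introduction describes the resulting multidimensional solution as optimal.

An optimal step, however, also determines the instance that the next step has to solve. This leads to our question:

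> *If some sequence of $d$ vectors has small incremental error for every group, how large can the error of the multigroup singular vectors be?*

We call the worst-case ratio the *growth factor*. With one group there is no loss at all. With two, the method can create disagreements between the groups and then amplify them.

Our contributions are the following.

- We show that the growth factor is at most $2^d-1$, and that it equals $2^d-1$ when there are more than $d$ groups.
- We show that it is exponential already for two groups, with base between $3^{1/3}\approx1.442$ and the golden ratio. In our instances every step has a unique solution and no duality gap. Thus the stepwise optimality proved in CMLA does not extend to the sequence, even approximately.
- We give a two-group algorithm that keeps the equality of losses at every step, needs no target rank, and has growth factor $O(d^4)$.

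Section 2 discusses related work and Section 3 fixes notation. Section 4 explains the mechanism behind the growth. Sections 5 and 6 give the upper and lower bounds, Section 7 presents the algorithm, and Section 8 concludes. Longer proofs are in the appendix.

## 2. Related Work

**Fair PCA.** Samadi et al. (2018) introduced the min-max marginal loss for a subspace of fixed dimension. Tantipongpipat et al. (2019) solved this problem exactly for two groups, and Shen et al. (2025) gave a faster solver based on eigenvalue optimization. These methods treat each dimension separately. For the sequential method of CMLA and Matakos et al. (2025), the known two-group guarantees are the optimality of a single step and the equality of losses. We know of no earlier bound comparing its output with the best sequence.

**Growth in greedy factorizations.** We borrow the name from Gaussian elimination, where partial pivoting has worst-case growth $2^{n-1}$ (Wilkinson, 1961). Greedy reduced bases can likewise be exponentially worse than optimal subspaces (Binev et al., 2011). For pivoted QR, Gu & Eisenstat (1996) replaced an exponential bound by a polynomial one by changing the pivot rule. In those methods the pivots come from a prescribed set. Here every direction is available, and the growth comes from the interaction of the groups.

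**Techniques.** We build hard instances by prescribing a run and then constructing matrices that produce it, in the spirit of Greenbaum et al. (1996). The analysis of our algorithm uses the principle that coupling to well-separated directions moves an eigenvalue only to second order (see Mathias, 1998). We prove the version that we need.

## 3. Preliminaries

**Notation.** There are $k\ge2$ groups with data matrices $\mathbf A^i$ having $n$ columns. We write $\mathbf C_i=(\mathbf A^i)^\top\mathbf A^i$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, matrix norms are spectral norms, and $\mathbf C[\mathbf x]=\mathbf x^\top\mathbf C\mathbf x$. We use Cauchy interlacing and Ky Fan's maximum principle (Horn & Johnson, 2013).

**Marginal loss.** The marginal loss of a $j$-dimensional subspace $P$ for a symmetric matrix $\mathbf C$ is $\lambda_1(\mathbf C)+\dots+\lambda_j(\mathbf C)$ minus the trace of $\mathbf C$ compressed to $P$. It is nonnegative. Let $\mathrm{OPT}_j$ be the minimum over $P$ of the largest marginal loss among the groups.

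**Property 1.** Suppose that $P$ has dimension $j$ and marginal loss at most $\varepsilon$ for $\mathbf C$. For unit vectors $\mathbf p\in P$ and $\mathbf y\in P^\perp$:

- (a) $\mathbf C[\mathbf p]\ge\lambda_j(\mathbf C)-\varepsilon$;
- (b) $\mathbf C[\mathbf y]\le\lambda_{j+1}(\mathbf C)+\varepsilon$;
- (c) $(\mathbf p^\top\mathbf C\mathbf y)^2\le\varepsilon\,(\mathbf C[\mathbf p]+\varepsilon-\mathbf C[\mathbf y])$.

**Incremental error.** Let $\mathbf V=(\mathbf v_1,\mathbf v_2,\dots)$ be orthonormal and let $R_r=\{\mathbf v_1,\dots,\mathbf v_r\}^\perp$. Define
$$\tau_i(r)=\max_{\mathbf x\in R_{r-1},\,\|\mathbf x\|=1}\mathbf C_i[\mathbf x],\qquad \ell_i(r)=\tau_i(r)-\mathbf C_i[\mathbf v_r],\qquad z_r=\max_i\ell_i(r).$$
Here $\ell_i(r)$ is the *loss* of group $i$ at step $r$. The incremental error and its optimum are
$$E_d(\mathbf V)=\max_i\sum_{r\le d}\ell_i(r),\qquad E_d^*=\min_{\mathbf V}E_d(\mathbf V).$$
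CMLA uses both these group totals and the sum $\sum_r z_r$. All our theorems hold under either convention, except that with $\sum_r z_r$ the lower bound in Theorem 6.2 becomes $2^{d-1}$.

Let $m_i(r)$ be the marginal loss of $\operatorname{span}(\mathbf v_1,\dots,\mathbf v_r)$ for group $i$. We call $s_i(r)=\tau_i(r)-\lambda_r(\mathbf C_i)$ the group's *surplus*.

**Property 2.** Every orthonormal sequence satisfies
$$m_i(r)=m_i(r-1)-s_i(r)+\ell_i(r),\qquad 0\le s_i(r)\le m_i(r-1). \tag{1}$$
Consequently $\ell_i(r)\le m_i(r)\le\sum_{j\le r}\ell_i(j)$, and $\mathrm{OPT}_r\le E_d^*$ for $r\le d$.

**Property 3.** The ordinary PCA basis, that is, a sorted eigenbasis of $\sum_i\mathbf C_i$, satisfies $m_i(r)\le k\,\mathrm{OPT}_r$ and $E_d\le kd\,E_d^*$.

The three properties are proved in Appendix A.

## 4. Overview of the Results

A sequence is *greedy* if each $\mathbf v_r$ minimizes $z_r$ over the unit vectors of $R_{r-1}$. The greedy sequences are the outputs of Algorithm 1 of CMLA when each step is solved exactly.

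**Problem 1 (Growth factor).** Determine $\Gamma_k(d)$, the supremum of $E_d(\mathbf V)/E_d^*$ over all $k$-group instances with $E_d^*>0$ and all their greedy sequences $\mathbf V$.

**How the error grows.** Suppose that group 1 must lose about $z$ at some step, because its favorite direction is extremely bad for group 2. The min-max rule will then trade up to $z$ of group 2's variance for an arbitrarily small benefit to group 1.

The variance given up stays in the data. It can make some later direction the favorite of group 2, by a margin of $z$, although that direction is extremely bad for group 1. If this happens for $t$ consecutive steps, the margin is $tz$. The groups then exchange roles, with $tz$ in place of $z$. Multiplying by $t$ every $t$ steps is fastest for $t=3$.

**How to stop it.** The harmful trades involve directions far down the spectra of both groups. Our algorithm first tries to equalize the losses without those directions. It uses them only when this fails, and we show that the loss is then necessarily small.

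## 5. Upper Bounds on the Growth Factor

A greedy step can be expensive only if the groups disagree at that rank or some group has a large surplus.

**Lemma 5.1.** *Every greedy sequence satisfies $z_r\le\max_i s_i(r)+\mathrm{OPT}_r$.*

*Proof.* A subspace attaining $\mathrm{OPT}_r$ has dimension $r$, so it contains a unit vector of $R_{r-1}$. By Property 1(a), this vector has loss at most $s_i(r)+\mathrm{OPT}_r$ for each group $i$. □

Define $f_r=0$ for $r\le0$ and $f_r=1+f_{r-1}+\dots+f_{r-k}$ for $r\ge1$. Then $f_r\le2^{r-1}$. For $k=2$ we have $f_r=F_{r+2}-1$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

**Theorem 5.2.** *Every greedy sequence satisfies $z_d\le f_d\max_{r\le d}\mathrm{OPT}_r$. Hence*
$$\Gamma_k(d)\le f_1+\dots+f_d\le 2^d-1,\qquad \Gamma_2(d)\le F_{d+4}-d-3 .$$

*Proof.* Let $\varepsilon=\max_{r\le d}\mathrm{OPT}_r$. At step $r\le d$, call a group $g$ with the largest surplus the *leader*. By Lemma 5.1 and (1),
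$$z_r\le m_g(r-1)+\varepsilon,\qquad m_g(r)\le m_g(r-1)+\varepsilon, \tag{2}$$
and every other group satisfies
$$m_i(r)\le m_i(r-1)+m_g(r-1)+\varepsilon. \tag{3}$$

Let $M_1(r)\ge\dots\ge M_k(r)$ be the sorted values $m_i(r)$. Set $M_{k+1}(r)=0$ and $w_r=M_1(r-1)+\varepsilon$. We claim that
$$M_j(r)\le w_r+M_{j+1}(r-1).$$
For $j=k$ this follows from (2). For $j<k$, note that the leader's bound is the smallest of the $k$ bounds in (2) and (3). The $j$-th largest bound is therefore $\varepsilon+m_g(r-1)$ plus the $j$-th largest $m_i(r-1)$ with $i\ne g$. One of the last two terms is at most $M_{j+1}(r-1)$, and the other is at most $M_1(r-1)$. This proves the claim.

Iterating gives $M_1(r)\le w_r+\dots+w_{r-k+1}$, where terms with nonpositive index are zero. By induction $w_r\le f_r\varepsilon$, and $z_r\le w_r$ by (2). Finally, $\varepsilon\le E_d^*$ by Property 2. □

Exponential growth requires many changes of leader. These can be observed while the method runs.

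**Lemma 5.3.** *If the first $d$ greedy steps split into intervals of lengths $t_1,\dots,t_q$ with a constant leader on each, then $\sum_{r\le d}z_r\le d\,E_d^*\prod_j(1+t_j)$.*

*Proof.* Let $\varepsilon$ be as above and let $Z$ be the sum of the $z_r$ before an interval of length $t$. The leader starts with marginal loss at most $Z$, so by (2) each step of the interval costs at most $Z+d\varepsilon$. The interval thus multiplies $Z+d\varepsilon$ by at most $1+t$. □

## 6. Instances with Exponential Growth

We construct instances backwards, prepending one greedy step at a time. Adding a multiple of the identity to $\mathbf C_i$ changes no loss or marginal loss, so we may work with arbitrary symmetric matrices and shift them at the end.

**Prepending a step.** Fix symmetric matrices $\mathbf C_1,\dots,\mathbf C_k$, a number $z>0$ and a unit *target* vector $\mathbf y$. Designate one group as *blocked* and at least one other as *charged*. The remaining groups are *idle*, with parameters $c_i\in[0,z]$. For a number $L$, add a new first coordinate by setting
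$$\mathbf C_i^+=\begin{cases}(\lambda_1(\mathbf C_i)-z)\oplus\mathbf C_i & i\text{ blocked},\\ L\oplus(\mathbf C_i-z\,\mathbf y\mathbf y^\top)& i\text{ charged},\\ (\lambda_1(\mathbf C_i)-c_i)\oplus\mathbf C_i& i\text{ idle}.\end{cases} \tag{4}$$
For large $L$, choosing the new coordinate costs the charged groups nothing. After an arbitrarily small perturbation, however, the greedy step costs each of them $z$ and leaves that variance on the target.

**Lemma 6.1.** *For every $\eta>0$ and all sufficiently large $L$, there are symmetric matrices $\widehat{\mathbf C}_i$ with $\|\widehat{\mathbf C}_i-\mathbf C_i^+\|\le\eta$ such that:*

1. *their multigroup singular vector is unique up to sign, and the duality gap is zero;*
2. *its loss is $z$ for the blocked and charged groups, and $c_i$ for the idle ones;*
3. *in a common orthonormal basis of its orthogonal complement, the compressed matrices are exactly $\mathbf C_1,\dots,\mathbf C_k$.*

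The proof, in Appendix B.1, borders the matrices so that their off-diagonal blocks cancel in a convex combination. That combination certifies the optimal vector. Applying the lemma $d$ times gives the next two theorems.

**Theorem 6.2.** *If $k\ge d+1$, then $\Gamma_k(d)=2^d-1$.*

**Theorem 6.3.** *Let $t_1,\dots,t_q$ be positive integers with sum $d-1$, and let $\eta>0$. There is a two-group instance in dimension $d+1$ with the following properties.*

1. *The greedy sequence is unique up to signs, and no step has a duality gap.*
2. *Both groups have total loss at least $t_1\cdots t_q$ after $d$ greedy steps. One of them also has marginal loss and reconstruction error at least $t_1\cdots t_q-\eta$.*
3. *Another sequence has total loss, marginal loss and reconstruction error at most $1+\eta$ at rank $d$, for both groups.*

*In particular, $\Gamma_k(d)\ge\Gamma_2(d)\ge3^{\lfloor(d-1)/3\rfloor}$.*

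Here the reconstruction error of group $i$ is $\|\mathbf A^i-\mathbf A^i\mathbf V\mathbf V^\top\|_F^2$. The separation therefore holds in all three metrics reported in CMLA. By Property 3, ordinary PCA has incremental error at most $2d(1+\eta)$ on the same instance.

**Robustness.** By continuity, a limit of greedy sequences of converging instances is greedy for the limit instance. Uniqueness then implies that the separation persists on an open set of instances. A bounded condition number does not prevent it either, since shifting leaves the incremental error unchanged. The construction does use eigenvalue gaps of very different sizes, and we make no claim about typical data.

## 7. Algorithm and Analysis for Two Groups

A greedy step equalizes the two losses (CMLA, Theorem 5.1). We need the same argument on a subspace $T\subseteq R_{r-1}$, with losses still measured against $\tau_i(r)$.

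**Observation 1.** If a minimizer of the larger loss over the unit vectors of $T$ gives group $i$ a strictly larger loss, then it maximizes $\mathbf C_i[\cdot]$ over those vectors.

Indeed, it is a local maximizer of a Rayleigh quotient, and hence a global one. For $T=R_{r-1}$ the larger loss would then be zero, so in that case the losses are equal.

**Algorithm.** Let $P_j$ be the span of the first $j$ vectors of the ordinary PCA basis. Let $\varepsilon_j$ be the largest marginal loss of $P_1,\dots,P_j$ for either group, and put $\Lambda_j=640j^2\varepsilon_j$. An index $j\ge r$ is *deep at step $r$* if $j=n$, or if
$$\lambda_{j+1}(\mathbf C_i)\le\tau_i(r)-\Lambda_j\qquad\text{for } i=1,2.$$
Since $\tau_i(r)$ is nonincreasing, an index that is deep at some step was deep at all earlier steps.

> **Algorithm 1** Guarded Orthonormalization
>
> **Input:** $\mathbf C_1,\mathbf C_2$. For $r=1,2,\dots,n$:
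>
> 1. Let $J$ be the smallest index that is deep at step $r$.
> 2. Minimize the larger loss over the unit vectors of $R_{r-1}\cap P_J$.
> 3. If the minimizer has equal losses, take it as $\mathbf v_r$ (an *inner* step).
> 4. Otherwise let $\mathbf v_r$ minimize the larger loss over the unit vectors of $R_{r-1}$ (an *outer* step).

Both minimizations concern the maximum of two quadratic forms on a sphere. Such a problem has no duality gap (Yuan, 1990), so it reduces to a concave eigenvalue problem in one variable, as in CMLA. Each step solves at most two of them, and the algorithm can be stopped at any rank.

**Theoretical analysis.** The algorithm has the following guarantee.

**Theorem 7.1.** *The output of Algorithm 1 satisfies $\ell_1(r)=\ell_2(r)$ for every $r$. Moreover, for every $d$ simultaneously,*
$$E_d(\mathbf V)\le1282\,d^4\max_{r\le d}\mathrm{OPT}_r\le1282\,d^4E_d^*.$$

The key fact is that earlier steps cannot make the directions beyond a deep index attractive to either group. It is proved in Appendix B.4.

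**Lemma 7.2.** *Suppose that $j<n$ is deep at step $r$. Then $R_{r-1}\cap P_j$ has dimension $j-r+1$, and for each group it contains a unit vector with loss at most $3\varepsilon_j$ for that group. If step $r$ is an outer step, then $z_r\le3\varepsilon_j$.*

*Proof of Theorem 7.1.* The losses are equal by Observation 1. The $n$-th vector has zero loss, so we may assume $d<n$. Put $K=\Lambda_d+\varepsilon_d$ and consider a step $r\le d$.

Suppose first that $J\le d$. We show that $z_r\le K$.

- If the step is outer, or if $J=r$, then Lemma 7.2 gives $z_r\le3\varepsilon_J\le K$. In the latter case the search space is a line.
- Otherwise $\mathbf v_r\in P_J$ and $J-1$ is not deep. Some group then has $\lambda_J(\mathbf C_i)>\tau_i(r)-\Lambda_{J-1}$. By Property 1(a), its loss, which is the common loss, is at most $\Lambda_{J-1}+\varepsilon_J\le K$.

By (1), such a step increases each marginal loss by at most $K$.

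Now let $r_0\le d$ be the first step with $J>d$, if there is one. The index $d$ is not deep at that step, so some group, say group 1, has $\tau_1(r_0)<\lambda_{d+1}(\mathbf C_1)+\Lambda_d$. It follows that $s_1(r)\le\Lambda_d$ for $r_0\le r\le d$.

The search space always contains a unit vector of $R_{r-1}\cap P_r$. For these steps Property 1(a) therefore gives
$$z_r\le\max_i s_i(r)+\varepsilon_r\le s_2(r)+K .$$
By (1), $m_2(r)\le m_2(r-1)+K$ once again.

Thus $z_r=\ell_2(r)\le m_2(r)\le rK$ for all $r\le d$. Summing gives $E_d(\mathbf V)\le d^2K\le641d^4\varepsilon_d$. Finally, $\varepsilon_d\le2\max_{r\le d}\mathrm{OPT}_r$ by Property 3. □

## 8. Conclusion

The worst-case growth factor of multigroup singular vectors is $2^d-1$, and it is $2^{\Theta(d)}$ for every number of groups from two on. For two groups, restricting the search space makes it polynomial while keeping the losses equal at every step.

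We have not determined the exact base for two groups, which lies between $3^{1/3}$ and $(1+\sqrt5)/2$. We have also not optimized the constant or the exponent in Theorem 7.1. In particular, we do not know whether equal losses at every step are compatible with a bounded growth factor.

## References

Anonymous. Consistent multigroup low-rank approximation. Manuscript.

Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., and Wojtaszczyk, P. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.*, 43(3), 2011.

Greenbaum, A., Pták, V., and Strakoš, Z. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 17(3), 1996.

Gu, M. and Eisenstat, S. C. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 17(4), 1996.

Horn, R. A. and Johnson, C. R. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

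Matakos, A., Ciaperoni, M., and Mannila, H. Fair PCA, one component at a time. arXiv:2503.21563, 2025.

Mathias, R. Quadratic residual bounds for the Hermitian eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 19(2), 1998.

Samadi, S., Tantipongpipat, U., Morgenstern, J., Singh, M., and Vempala, S. The price of fair PCA: One extra dimension. In *NeurIPS*, 2018.

Shen, J., Davis, A. J., Lu, D., and Bai, Z. Hidden convexity of fair PCA and fast solver via eigenvalue optimization. arXiv:2503.00299, 2025.

Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J., and Vempala, S. Multi-criteria dimensionality reduction with applications to fairness. In *NeurIPS*, 2019.

Wilkinson, J. H. Error analysis of direct methods of matrix inversion. *J. ACM*, 8(3), 1961.

Yuan, Y. On a subproblem of trust region algorithms for constrained optimization. *Math. Program.*, 47, 1990.

## A. Properties of the Loss Functions

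**Property 1.** By interlacing, the eigenvalues $\nu_1\ge\dots\ge\nu_j$ of $\mathbf C$ on $P$ satisfy $\nu_l\le\lambda_l(\mathbf C)$. The differences sum to at most $\varepsilon$, which gives (a). Applying Ky Fan's principle to $P+\operatorname{span}(\mathbf y)$ gives (b).

For (c), replace the direction $\mathbf p$ in $P$ by any unit vector $\mathbf x\in\operatorname{span}(\mathbf p,\mathbf y)$. Ky Fan's principle gives $\mathbf C[\mathbf x]\le\mathbf C[\mathbf p]+\varepsilon$. So $(\mathbf C[\mathbf p]+\varepsilon)\mathbf I-\mathbf C$ is positive semidefinite on this plane, and (c) says that its determinant there is nonnegative. □

**Property 2.** The identity follows from the definitions. Interlacing gives $s_i(r)\ge0$, and Property 1(b) gives $s_i(r)\le m_i(r-1)$. Substituting these into the identity gives the two bounds on $m_i(r)$. Applying the upper one to a sequence attaining $E_d^*$ shows that $\mathrm{OPT}_r\le E_d^*$. □

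**Property 3.** The span of the first $r$ PCA vectors minimizes the sum of the marginal losses. Hence $\ell_i(r)\le m_i(r)\le\sum_l m_l(r)\le k\,\mathrm{OPT}_r$. Now sum over $r\le d$. □

## B. Proofs

### B.1. Proof of Lemma 6.1

Let $b$ be the blocked group and let $\mathbf e_0$ be the new coordinate vector. Perturb $\mathbf y$ so that it is not orthogonal to the top eigenspace of $\mathbf C_b$, changing (4) by at most $\eta/3$.

**The bordered matrices.** Fix $\delta>0$ with $\delta+\delta^2/z\le\eta/3$. On $\theta>\lambda_1(\mathbf C_b)$, the function $\delta^2(\theta\mathbf I-\mathbf C_b)^{-1}[\mathbf y]$ decreases from $\infty$ to $0$. Let $\theta$ be the point where it equals $z$. Then $\theta-\lambda_1(\mathbf C_b)\le\delta^2/z$.

For each charged group $i$ and large $L$, define $\sigma_i>0$ by $\sigma_i^2(L\mathbf I-\mathbf C_i)^{-1}[\mathbf y]=z$. As $L\to\infty$ with everything else fixed, $\sigma_i=\sqrt{zL}+O(L^{-1/2})$. Set
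$$\widetilde{\mathbf C}_b=\begin{pmatrix}\theta-z&-\delta\mathbf y^\top\\-\delta\mathbf y&\mathbf C_b\end{pmatrix},\qquad \widetilde{\mathbf C}_i=\begin{pmatrix}L-z&\sigma_i\mathbf y^\top\\ \sigma_i\mathbf y&\mathbf C_i\end{pmatrix}\quad(i\text{ charged}).$$
For idle groups let $\widetilde{\mathbf C}_i=\mathbf C_i^+$.

The matrices $\theta\mathbf I-\widetilde{\mathbf C}_b$ and $L\mathbf I-\widetilde{\mathbf C}_i$ have positive definite lower blocks and zero Schur complements. Hence $\lambda_1(\widetilde{\mathbf C}_b)=\theta$, and $\lambda_1(\widetilde{\mathbf C}_i)=L$ for charged $i$. So $\mathbf e_0$ has the losses in item 2 and leaves the matrices in item 3.

**Optimality.** Pick a charged group $i$ and let $\mu=\sigma_i/(\sigma_i+\delta)$. The off-diagonal blocks cancel in
$$\mu(\theta\mathbf I-\widetilde{\mathbf C}_b)+(1-\mu)(L\mathbf I-\widetilde{\mathbf C}_i)=z\oplus\mathbf N,\qquad \mathbf N\succeq\frac{\delta\,(L-\lambda_1(\mathbf C_i))}{\sigma_i+\delta}\,\mathbf I .$$
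The last coefficient tends to infinity with $L$. Once it exceeds $z$, every unit vector other than $\pm\mathbf e_0$ has a weighted average loss greater than $z$. Thus $\pm\mathbf e_0$ is the unique optimum, and the weights $(\mu,1-\mu)$ have dual value $z$. This is item 1.

**Closeness to (4).** Let $\mathbf u=\sqrt{1-z/L}\,\mathbf e_0+\sqrt{z/L}\,\mathbf y$. Comparing blocks shows that, for each charged group,
$$\widetilde{\mathbf C}_i=L\,\mathbf u\mathbf u^\top+\big(0\oplus(\mathbf C_i-z\,\mathbf y\mathbf y^\top)\big)+O(L^{-1/2}).$$
Let $\mathbf G$ be the rotation in the plane of $\mathbf e_0$ and $\mathbf y$ with $\mathbf G\mathbf e_0=\mathbf u$. Put $\widehat{\mathbf C}_i=\mathbf G^\top\widetilde{\mathbf C}_i\mathbf G$ for all groups. This preserves items 1–3.

The rotation sends $L\mathbf u\mathbf u^\top$ to $L\mathbf e_0\mathbf e_0^\top$. Since $\|\mathbf G-\mathbf I\|=O(L^{-1/2})$, it changes any bounded matrix by $O(L^{-1/2})$. Therefore $\|\widehat{\mathbf C}_i-\mathbf C_i^+\|\le2\eta/3+O(L^{-1/2})$ for every group. □

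### B.2. Proof of Theorem 6.2

**Iterating the lemma.** Both lower bounds use the following procedure. Prescribe losses $z_1,\dots,z_d$ and, for each step, the roles of the groups and a coordinate target. Start from zero $1\times1$ matrices on coordinate $d+1$, and put $L_{d+1}=0$. For $r=d,\dots,1$, apply Lemma 6.1 with accuracy $\eta'$ to prepend coordinate $r$. Choose $L=L_r$ large enough for the lemma, and such that $L_r\ge L_{r+1}+z_1+\dots+z_d$.

By items 1–3, the resulting instance $(\mathbf C_i)$ has a unique greedy sequence up to signs, with exactly the prescribed losses. After $d$ steps the remaining $1\times1$ matrices are zero.

Let $(\mathbf D_i)$ be the diagonal instance obtained by applying (4) exactly, with the same parameters. The map (4) is 1-Lipschitz in the spectral norm, so $\|\mathbf C_i-\mathbf D_i\|\le d\eta'$. Each loss of the coordinate sequence $\mathbf e_1,\dots,\mathbf e_d$ therefore differs by at most $2d\eta'$ between the two instances.

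**The schedule.** Duplicating a group changes nothing, so take $k=d+1$. At step $r$ let $z_r=2^{r-1}$ and use the target $\mathbf e_{d+1}$. Group $r$ is blocked, the groups $i>r$ are charged, and the groups $i<r$ are idle with $c_i=z_i-1$.

Since $z_1+\dots+z_{i-1}=z_i-1$, for $i\le d$ we obtain
$$\mathbf D_i=\operatorname{diag}(L_1,\dots,L_{i-1},\,-z_i,\,1-z_i,\dots,1-z_i).$$
The last group has $\mathbf D_{d+1}=\operatorname{diag}(L_1,\dots,L_d,1-2^d)$.

On $(\mathbf D_i)$, the coordinate sequence gives group $i\le d$ a loss of $1$ at step $i$, and all other losses are zero. Hence $E_d^*\le1+2d^2\eta'$ for $(\mathbf C_i)$. The greedy sequence gives group $d+1$ a total loss of $2^d-1$. Letting $\eta'\to0$ and using Theorem 5.2 proves the theorem.

For the convention $\sum_rz_r$, take instead $z_1=1$, $c_1=0$, and $z_r=c_r=2^{r-2}$ for $r\ge2$. Now $z_1+\dots+z_{i-1}=z_i$ for $2\le i\le d$, so the only nonzero coordinate loss on $(\mathbf D_i)$ is a loss of $1$ for group 1 at step 1. The greedy total is $2^{d-1}$. □

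### B.3. Proof of Theorem 6.3

Put $t_0=1$ and split $\{1,\dots,d\}$ into consecutive intervals $I_0,\dots,I_q$ of lengths $t_0,\dots,t_q$. Let $a_j$ be the first index of $I_j$, and set $a_{q+1}=a_{q+2}=d+1$. Define $\rho_0=1$ and $\rho_{j+1}=t_j\rho_j$.

Apply the procedure of Appendix B.2 with loss $\rho_j$ and target $\mathbf e_{a_{j+2}}$ throughout $I_j$. Group 1 is blocked when $j$ is even, group 2 is blocked when $j$ is odd, and the other group is charged.

**The diagonal instance.** Consider the group that is blocked on $I_j$. When the backward construction reaches $I_j$, the largest entry of this group is $L_{a_{j+1}}$, in position $a_{j+1}$. All its entries on $I_j$ are therefore $L_{a_{j+1}}-\rho_j$.

If $j\ge1$, the same group is charged on $I_{j-1}$ with target $\mathbf e_{a_{j+1}}$. This lowers its entry in position $a_{j+1}$ by $t_{j-1}\rho_{j-1}=\rho_j$, so its entries on $I_j\cup\{a_{j+1}\}$ end up equal. The only other entry that is ever lowered is the last entry of the group charged on $I_q$, which becomes $-\rho_{q+1}$.

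By the spacing of the $L_r$, both diagonals are thus nonincreasing, with one exception: $\mathbf D_1$ begins with $L_2-1,\,L_2$. The coordinate sequence gives group 1 a loss of $1$ at step 1 and has no other loss. On $(\mathbf C_i)$, its total losses and marginal losses are at most $1+2d^2\eta'$.

**The greedy sequence.** Both groups have total loss $\sum_jt_j\rho_j\ge\rho_{q+1}=t_1\cdots t_q$.

In dimension $d+1$, the marginal loss at rank $d$ is the value of the form on the remaining direction minus $\lambda_{d+1}(\mathbf C_i)$. For the greedy sequence that value is zero. The group charged on $I_q$ therefore has marginal loss at least $\rho_{q+1}-d\eta'$.

Finally, shift each $\mathbf C_i$ so that its smallest eigenvalue is zero, and take $\mathbf A^i=\mathbf C_i^{1/2}$. The reconstruction error at rank $d$ then equals the marginal loss. Choosing $\eta'\le\eta/(2d^2)$ proves items 1–3. Taking $\lfloor(d-1)/3\rfloor$ of the $t_j$ equal to $3$, and the rest equal to $1$, gives the bound on $\Gamma_2(d)$. Duplicating groups gives $\Gamma_k(d)\ge\Gamma_2(d)$. □

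### B.4. Proof of Lemma 7.2

We use induction on $r$, simultaneously for all indices $j<n$ that are deep at step $r$.

The last assertion follows from the others. At an outer step, the restricted minimizer maximizes the variance of the worse-off group on $R_{r-1}\cap P_J$, by Observation 1. Its larger loss is thus at most $3\varepsilon_J\le3\varepsilon_j$, because $J\le j$. The unrestricted minimizer does at least as well.

If $\varepsilon_j=0$, the first $j$ steps all have $J=r$ and select the PCA vectors, with zero losses. The lemma is then immediate. So assume $\varepsilon=\varepsilon_j>0$. Fix a group with matrix $\mathbf C$, and write $\lambda=\lambda_{j+1}(\mathbf C)$ and $\Lambda=\Lambda_j$.

**The invariant.** At step $r$, let $\tau$ be the group's value $\tau_i(r)$. Let $T=R_{r-1}\cap P_j$, and let $Y$ be the orthogonal complement of $T$ in $R_{r-1}$. Put
$$\beta_r=80rj\varepsilon,\qquad\kappa_r=2\varepsilon+(r-1)\varepsilon/j .$$
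We prove that $\dim T=j-r+1$ and that
$$(\theta\mathbf I-\mathbf C)[\mathbf p+\mathbf y]\ \ge\ \Big(\frac{\theta-\lambda}2-\beta_r\Big)\|\mathbf y\|^2-\kappa_r\|\mathbf p\|^2 \tag{5}$$
whenever $\lambda+\Lambda/2\le\theta\le\tau$, $\mathbf y\in Y$, and $\mathbf p\in T$ satisfies $\mathbf C[\mathbf p]\le\theta\|\mathbf p\|^2$.

Since $r\le j$, we have $\kappa_r\le3\varepsilon$ and $\beta_r\le\Lambda/8$. The coefficient of $\|\mathbf y\|^2$ in (5) is therefore at least $(\theta-\lambda)/4>0$.

**The invariant implies the loss bound.** Let $t$ be the top eigenvalue of $\mathbf C$ on $T$, and let $\theta=\max(t,\lambda+\Lambda/2)$. Applying (5) to a top unit eigenvector of $\mathbf C$ on $R_{r-1}$ gives $\tau\le\theta+3\varepsilon$. Since $j$ is deep, $\tau\ge\lambda+\Lambda>\lambda+\Lambda/2+3\varepsilon$. Hence $\theta=t$, and $\tau-t\le3\varepsilon$ as required.

**Base case.** For $r=1$ we have $T=P_j$ and $Y=P_j^\perp$. Write $\mathbf F=\theta\mathbf I-\mathbf C$. Property 1(c) and the condition on $\mathbf p$ give
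$$2|\mathbf p^\top\mathbf C\mathbf y|\le2\sqrt{\varepsilon\|\mathbf p\|^2\,(\mathbf F[\mathbf y]+\varepsilon\|\mathbf y\|^2)}\le2\varepsilon\|\mathbf p\|^2+\tfrac12\big(\mathbf F[\mathbf y]+\varepsilon\|\mathbf y\|^2\big).$$
Also $\mathbf F[\mathbf p]\ge0$, and $\mathbf F[\mathbf y]\ge(\theta-\lambda-\varepsilon)\|\mathbf y\|^2$ by Property 1(b). Together these prove (5), even with $\varepsilon$ in place of $\beta_1$.

**Inner steps.** Now suppose that $j$ is deep at step $r+1$, and hence at step $r$. Write $\mathbf v=\mathbf v_r$, and use primes for the spaces at step $r+1$. If step $r$ is inner, then $\mathbf v\in P_J\subseteq P_j$. So $T'=T\cap\mathbf v^\perp$ has one dimension fewer, $Y'=Y$, and (5) is inherited.

**Outer steps.** Let $\mathbf H=\tau\mathbf I-\mathbf C$ and $h=\tau-\lambda\ge\Lambda$, with $\tau$ taken at step $r$. The form $\mathbf H$ is positive semidefinite on $R_{r-1}$, and $\mathbf H[\mathbf v]\le3\varepsilon$ by the induction hypothesis. Applying (5) with $\theta=\tau$ to $\mathbf v$ shows that its component $\mathbf v_Y$ in $Y$ satisfies
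$$\|\mathbf v_Y\|^2\le24\varepsilon/h<1 .$$
So $\mathbf v$ is not orthogonal to $T$, and $T'=T\cap\mathbf v^\perp$ has one dimension fewer.

The orthogonal complement of $T'$ in $R_{r-1}$ is $Y+\operatorname{span}(\mathbf v)$. Every $\mathbf y'\in Y'$ can therefore be written as
$$\mathbf y'=\mathbf y-\gamma\mathbf v,\qquad \mathbf y\in Y,\qquad\gamma=\mathbf y^\top\mathbf v,\qquad\gamma^2\le\frac{24\varepsilon}h\|\mathbf y\|^2,$$
and $\|\mathbf y'\|\le\|\mathbf y\|$.

Take $\theta$ and $\mathbf p\in T'$ that are admissible in (5) at step $r+1$. They are also admissible at step $r$. Let $\mathbf F=\theta\mathbf I-\mathbf C$ and $\mathbf x=\mathbf p+\mathbf y'$. Since $\mathbf x\perp\mathbf v$,
$$\mathbf F[\mathbf p+\mathbf y]=\mathbf F[\mathbf x]+2\gamma\,\mathbf x^\top\mathbf H\mathbf v+\gamma^2\mathbf F[\mathbf v]. \tag{6}$$
The last term is at most $3\varepsilon\|\mathbf y\|^2$, because $\mathbf F[\mathbf v]\le\mathbf H[\mathbf v]$.

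For the middle term put $\xi=\varepsilon/(jh)$. The Cauchy–Schwarz inequality for $\mathbf H$, together with $\mathbf H[\mathbf x]\le\mathbf F[\mathbf x]+h\|\mathbf x\|^2$, gives
$$2|\gamma\,\mathbf x^\top\mathbf H\mathbf v|\le\xi\,\mathbf H[\mathbf x]+\frac{3\varepsilon\gamma^2}{\xi}\le\xi\,\mathbf F[\mathbf x]+\frac\varepsilon j\big(\|\mathbf p\|^2+\|\mathbf y\|^2\big)+72j\varepsilon\|\mathbf y\|^2 .$$
Substitute these bounds into (6) and apply (5) at step $r$ to its left side. We obtain
$$(1+\xi)\,\mathbf F[\mathbf x]\ge B\|\mathbf y\|^2-\kappa_{r+1}\|\mathbf p\|^2,\qquad B=\frac{\theta-\lambda}2-\beta_r-76j\varepsilon .$$
Since $r+1\le j$, we have $0\le B\le h$. Hence
$$\frac B{1+\xi}\ge B-\xi h=B-\frac\varepsilon j\ge\frac{\theta-\lambda}2-\beta_{r+1}>0 .$$
Dividing by $1+\xi$ and using $\|\mathbf y\|\ge\|\mathbf y'\|$ gives (5) at step $r+1$. □
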